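\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Id}{\mathbf I}
\newcommand{\ii}{\mathrm i}

\title{Physical Watermarking of Unknown High-Order\\ Linear Gaussian Systems with Limited Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how much memory and data a watermark detector needs to protect an unknown plant of large order $n$. The plant is stable, linear and Gaussian, with fixed numbers of inputs and outputs and a bounded output spectrum. The watermark is i.i.d.\ Gaussian and reaches every output direction at every frequency with a gain bounded below. No stability margin is assumed. After one attack-free window of $T$ samples, an adversary who knows the plant and reads the sensors, but sees neither the watermark nor the detector, may falsify the measurements arbitrarily. We construct an $M$-bit detector that exposes, with high probability, any attack of power at least $\epsilon$ in a given later window. It requires that $M$ be at least polylogarithmic in $T$ and that, up to logarithmic factors,
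\[
T\ \ge\ \frac n\epsilon+\frac1{\epsilon^2}+\frac n{M\epsilon^2}.
\]
For this watermark and small $\epsilon$, we prove that all three terms are necessary in the worst case, up to a logarithmic factor, already with one input and one output. At a fixed small $\epsilon$, memory polylogarithmic in $n$ is therefore nearly as good as unlimited memory. If the memory is disclosed to the adversary after learning, order $n$ bits become necessary.
\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{yber}-physical systems, such as power grids and chemical plants, are operated on the basis of measurements that travel over a network. An intruder who controls this network can show the operator a normal picture while the plant is being damaged. Physical watermarking counters this threat. The operator adds a private random signal to the input and verifies that the reported output responds to it.

The verification normally uses a model of the plant. For a large plant such a model is hard to obtain, and an embedded monitor may be unable even to store it. A small model is a risky substitute, since an adversary can hide in the dynamics that it omits. This raises a basic question: must a detector be as complex as the plant that it protects?

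\subsection{Previous Work}
Mo and Sinopoli \cite{MS} introduced physical watermarks against replay attacks, and their optimal design is treated in \cite{MWS}. Satchidanandan and Kumar \cite{SK} obtained a much stronger guarantee for several classes of known systems: any sensor attack that passes their asymptotic tests has zero average power. Hespanhol \textit{et al.} treated general known linear systems under a structured attack model \cite{H17} and developed finite-sample tests \cite{H21}. Uncertain noise covariances are allowed in \cite{Olfat}. Model-free detection has been studied for deterministic linear systems \cite{KP}, and for Markov decision processes in which the defender has an information advantage over the attacker \cite{RF}.

Our starting point is the work of Liu, Yan, Mo and Johansson \cite{LYMJ}. They learn the watermark and a replay detector on-line by estimating $3n-1$ Markov parameters, and a convergence rate is proved in \cite{LMYXJ}. For large $n$ they propose to fit a model of lower order, with simulations as support. They leave open how to handle high dimension when computation and resources are limited. We are not aware of an earlier guarantee against arbitrary sensor attacks for a detector whose memory is sublinear in $n$.

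Several of our tools come from other areas. The random checksum is the sketch of Alon, Matias and Szegedy \cite{AMS}, who also bounded memory through communication complexity. Trade-offs between memory and sample size for testing discrete distributions from independent samples appear in \cite{DGKR}. Our memory lower bound rests on an inequality and a correlation-shifting device of Hadar \textit{et al.} \cite{HLPS}. We also borrow multiscale thresholding \cite{DJ} and approximation by sums of exponentials \cite{BM}.

\subsection{Outline}
The aim of this paper is to determine the resources that watermark detection requires. We consider stable linear Gaussian plants of order at most $n$, with fixed numbers of inputs and outputs, that satisfy the spectral bounds of Assumption~\ref{as}. The watermark is i.i.d.\ Gaussian, and the first $T$ samples are attack-free. Our contributions are the following.
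\begin{enumerate}
\item We design a detector that learns a short secret fingerprint of the plant in place of a model. Up to logarithmic factors, it detects every attack of power $\epsilon$ with windows of length $T\ge n/\epsilon+1/\epsilon^2$ and $1+n/(T\epsilon^2)$ bits (Theorem~\ref{th:main}).
\item For small $\epsilon$ and single-input single-output plants, we show that no detector improves either worst-case requirement by more than logarithmic factors (Theorem~\ref{th:lower}).
\item In the same setting, we show that a detector whose learned memory is disclosed needs at least $n/48-1$ bits, however long it learns (Theorem~\ref{th:secret}).
\end{enumerate}
The powers of the logarithm in our construction are large and have not been optimized.

Section II describes the plant, the adversary and the detector. Section III gives a test for known parameters. Section IV removes the need for the parameters and states the matching limits. Section V discusses an example, and Section VI concludes. The longer proofs are in the appendices.

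\subsection*{Notations}
$\Id$ is the identity, $X^*$ the conjugate transpose, and $\|X\|_F$ the Frobenius norm. Vectors and sequences carry the Euclidean norm. Frequencies are $\theta\in[0,1)$, and an unmarked integral is over this interval. Logarithms are natural unless a base is shown. The constants in $\lesssim$ and $O(\cdot)$ depend only on the numbers $m,p,\kappa$ introduced below.

\section{Problem Formulation}
For $k\ge0$, the plant is
\begin{equation}
x_{k+1}=Ax_k+B\phi_k+w_k,\qquad y_k=Cx_k+v_k,
\end{equation}
with output $y_k\in\mathbb R^m$ and watermark $\phi_k\in\mathbb R^p$. The sequences $w,v,\phi$ are independent, and each is i.i.d.\ zero-mean Gaussian. Their covariances are $Q\ge0$, $R\ge0$ and $\Id$. Any other fixed watermark covariance can be absorbed in $B$. The initial state is independent of these sequences and has law $\mathcal N(0,\Sigma)$, where $\Sigma=A\Sigma A^\top+Q$. Put $H(\theta)=C(e^{2\pi\ii\theta}\Id-A)^{-1}$ and
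\[
G=HB,\qquad \Phi_y=GG^*+HQH^*+R .
\]

\begin{assumption}\label{as}
The state dimension is at most $n$, all eigenvalues of $A$ lie in the open unit disc, and for some $\kappa\ge1$ and all $\theta$,
\[
G(\theta)G(\theta)^*\ge\kappa^{-1}\Id,\qquad \Phi_y(\theta)\le\kappa\Id .
\]
The set of these plants is denoted by $\mathcal C(n,\kappa)$.
\end{assumption}

\begin{remark}
The poles may be arbitrarily close to the unit circle. The lower bound on $GG^*$ forces $p\ge m$. Some condition of this kind is needed, because a sensor that carries only its own independent noise can have its sign reversed without changing the law of the data.
\end{remark}

Time is divided into windows $\mathcal T_i=\{iT,\dots,(i+1)T-1\}$. The operator receives $y'_k=y_k+d_k$. An \emph{attack} is any strategy with the following properties.
\begin{enumerate}
\item It leaves the learning window intact: $d_k=0$ for $k\in\mathcal T_0$.
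\item Each later $y'_k$ is a measurable function of $x_0,y_0,\dots,y_k$ and of independent private randomness. This function may depend on the plant and on the design of the detector.
\end{enumerate}
Replay is a special case. The \emph{power} of the attack in window $i$ is
\[
D_i=\frac1T\sum_{k\in\mathcal T_i}\|d_k\|^2 .
\]

An \emph{$M$-bit detector} has a state $\mathsf m_k\in\{0,1\}^M$, which may be initialized at random. The next state is a measurable function of $k$, $\mathsf m_k$, the current sample $\xi_k=(\phi_k,y'_k)$, and fresh randomness. At the end of each window $i\ge1$, the detector decides from its state whether to raise an alarm. These rules may depend on $n,m,p,\kappa,T$ and the targets $\epsilon,\alpha$ below, but not on the plant. Keys and past watermark values count toward $M$ if they are kept. The clock and the computation within one step do not.

\begin{definition}
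A detector is \emph{$(\epsilon,\alpha)$-secure} if the following hold for every plant in $\mathcal C(n,\kappa)$ and every $i\ge1$.
\begin{enumerate}
\item Without an attack, $\PP(\text{alarm in window }i)\le\alpha$.
\item Under every attack, $\PP(D_i\ge\epsilon\text{ and no alarm in window }i)\le\alpha$.
\end{enumerate}
\end{definition}

\section{Physical Watermarking Scheme}
This section gives a statistic that measures the power of any attack when the plant is known. Fix $0<\epsilon\le1$ and $0<\alpha\le1/10$, and set
\[
\ell=\lceil c_0\log(T/\alpha)\rceil,\qquad \gamma=\epsilon/\ell^{10}.
\]
Here $c_0=c_0(m,p,\kappa)$ is sufficiently large. The implied constants do not depend on $c_0$, so $\ell$ may be assumed to exceed each of them. Up to the end of Section IV-B we assume
\begin{equation}\label{eq:T}
T\ge n/\gamma+1/\gamma^2 .
\end{equation}
Let $J=\lfloor\gamma T/n\rfloor$ and $S=T/J$. Then $n/S\le\gamma$ and $T^{-1/2}\le\gamma$. Split each window into $J$ consecutive \emph{segments} of length $\lfloor S\rfloor$ or $\lceil S\rceil$. Let $1_j$ denote multiplication by the indicator of segment $j$. The periodogram of that segment is
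\[
Y_j(\theta)=\frac1S\sum_{s,t\in\text{segment }j}\xi_t\xi_s^\top e^{-2\pi\ii(t-s)\theta}\ \ge0 .
\]

Define the joint spectrum of watermark and output, and the two-sided Wiener filter that estimates the watermark from the output, by
\[
\Phi=\begin{bmatrix}\Id&G^*\\G&\Phi_y\end{bmatrix},\qquad K=G^*\Phi_y^{-1}.
\]
Put $N=[\Id,\,-K]^*[\Id,\,-K]$ and $\Lambda=1+\kappa$. Assumption~\ref{as} gives
\begin{equation}\label{eq:bounds}
\kappa^{-3}\Id\le K^*K\le\kappa\Id,\qquad 0\le\Phi\le\Lambda\Id,\qquad 0\le N\le\Lambda\Id .
\end{equation}
We also write $K$ for the corresponding convolution on sequences indexed by $\mathbb Z$. The \emph{residual} of window $i$ is
\begin{equation}
\mathcal R_i=\frac1J\sum_{j=1}^J\int\tr(NY_j)=\frac1T\sum_{j=1}^J\|1_j\phi-K1_jy'\|^2 .
\end{equation}

The entries of $\Phi$, $K$ and $N$ are bounded rational functions of $e^{2\pi\ii\theta}$ of degree $O(n)$. The next lemma, proved in Appendix A, lets this fact take the place of a stability margin.

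\begin{lemma}\label{lem:rat}
Let $\varphi(\theta)$ be a rational function of $e^{2\pi\ii\theta}$ of degree at most $\mu$, with $|\varphi|\le1$ for real $\theta$.
\begin{enumerate}
\item[(a)] Its Fourier coefficients satisfy $\sum_\tau|\tau||\varphi_\tau|^2\le2\mu$.
\item[(b)] On all but $O(\mu(l+1))$ of the dyadic intervals of length $2^{-l}$ in $[0,1)$, it is uniformly within $O(2^{-\ell})$ of its Taylor polynomial of degree $\ell-1$ at the midpoint.
\end{enumerate}
\end{lemma}

We use three facts about a centered Gaussian vector $\zeta$.
\begin{itemize}
\item[(G1)] If its covariance is at most $\Lambda\Id$ and $X$ is a fixed matrix, then $|\zeta^\top X\zeta-\E\zeta^\top X\zeta|\lesssim\ell\|X\|_F$, except with probability $O(e^{-\ell})$.
\item[(G2)] $\|\zeta\|^2\le5\ell\,\E\|\zeta\|^2$, except with probability $e^{-\ell}$.
\item[(G3)] $\|\zeta\|^2\ge\E\|\zeta\|^2/50$ with probability greater than $3/4$.
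\end{itemize}
The first two follow from \cite[Lemma 1]{LM}. For the third, normalize so that $\E\|\zeta\|^2=1$, and apply Markov's inequality to $\E e^{-25\|\zeta\|^2}\le51^{-1/2}$.

It is convenient to complete the data to a stationary process. Extend $w,v,\phi$ to negative times, with $x_0=\sum_{t<0}A^{-1-t}w_t$, and let $\bar y$ be the stationary output that they generate. For $k\ge0$,
\begin{equation}\label{eq:stat}
\bar y_k=y_k+h_k,\qquad h_k=CA^k\bar x,\qquad \bar x=\sum_{t<0}A^{-1-t}B\phi_t .
\end{equation}
The sequence $h$ is independent of $(\phi_k,y_k)_{k\ge0}$, and $(\phi,\bar y)$ has spectrum $\Phi$. Hence $h$ and $(\phi_k,y_k)_{k\ge0}$ both have covariance operators at most $\Lambda\Id$. That of $h$ has rank at most $n$, so $\E\|h\|^2\le n\Lambda$.

The following theorem rests on the principle of \cite{SK} that the adversary cannot separate the watermark from the noise.

\begin{theorem}\label{th:res}
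Let $\sigma^2=\int\tr(N\Phi)$. Under Assumption~\ref{as} and \eqref{eq:T}, for every attack and every $i\ge0$,
\[
\frac{D_i}{4\kappa^3}-O(\ell\gamma)\le\mathcal R_i-\sigma^2\le3\kappa D_i+O(\ell\gamma),
\]
except with probability $O(e^{-\ell})$.
\end{theorem}

\begin{proof}
The error $e=\phi-K\bar y$ is independent of the whole process $\bar y$. Its covariance operator is at most $\Id$, and $\E\|e_k\|^2=\sigma^2$. Write $e=e^\parallel+e^\perp$, where $e^\parallel=\E[e\mid\bar y,x_0,\bar x]$. Both parts have covariance at most $\Id$. Since $e$ is independent of $\bar y$, the covariance of $e^\parallel$ has rank at most $2n$. Thus $\E\|e^\parallel\|^2\le2n$.

Let $\mathcal G$ be generated by $\bar y,x_0,\bar x$ and the adversary's randomness. Then $d$ is $\mathcal G$-measurable and $e^\perp$ is independent of $\mathcal G$. We have
\[
1_j\phi-K1_jy'=1_je^\perp+u_j,\qquad u_j=c_j-K1_jd,
\]
where $c_j=1_je^\parallel+(1_jK-K1_j)\bar y+K1_jh$ is centered Gaussian and $\mathcal G$-measurable. By Lemma~\ref{lem:rat}(a),
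\[
\|1_jK-K1_j\|_F^2\le2\sum_\tau|\tau|\|K_\tau\|_F^2\lesssim n .
\]
Therefore $\E\|c_j\|^2\lesssim n$.

Put $U=\sum_j\|u_j\|^2$. Outside an event of probability $O(e^{-\ell})$,
\[
\sum_j\|c_j\|^2\lesssim\ell nJ,\qquad
\Big|\sum_{k\in\mathcal T_i}\|e^\perp_k\|^2-T\sigma^2\Big|\lesssim n+\ell\sqrt T,\qquad
\Big|2\sum_j\langle1_je^\perp,u_j\rangle\Big|\le\frac U2+4\ell .
\]
The first two bounds follow from (G2) and (G1). The third holds because, given $\mathcal G$, the quantity inside the absolute value is centered Gaussian with variance at most $4U$. Expanding the square in $\mathcal R_i$ gives
\[
\frac U{2T}-O(\ell\gamma)\le\mathcal R_i-\sigma^2\le\frac{3U}{2T}+O(\ell\gamma).
\]
Finally, $\frac12\|K1_jd\|^2-\|c_j\|^2\le\|u_j\|^2\le2\|K1_jd\|^2+2\|c_j\|^2$, and \eqref{eq:bounds} completes the proof.
\end{proof}

\section{Main Results}
A small detector can store neither $K$ nor a segment of data, so it cannot evaluate $\mathcal R_i$. We first construct two functions of frequency, $F$ and $f$, that can be evaluated at any one frequency with little memory and no model. The function $F$ describes the observed spectrum. Whenever $F$ is close to its nominal value, the integral of $f$ yields an upper bound on the residual. We then test both conditions by sampling at secret frequencies.

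\subsection{Inference on the Spectrum}
Fix one segment and drop its index. A \emph{cell} is a dyadic interval $I\subset[0,1)$ of length $2^{-l}$, where $0\le l\le\lceil\log_2T\rceil$. There are at most $\ell$ levels. The cells of the last level are \emph{terminal}. We write $I^+$ for the parent of $I$ and $I_0,I_1$ for its children. Let
\[
\|X\|_I^2=\frac1{|I|}\int_I\|X(\theta)\|_F^2\,d\theta .
\]
Let $\mathbb H$ be the real space of Hermitian $(m+p)\times(m+p)$ matrix polynomials in $\theta$ of degree less than $\ell$. Let $P_I$ be the orthogonal projection onto $\mathbb H$ in this norm.

\begin{lemma}\label{lem:stream}
For each cell $I$ there is a deterministic one-pass algorithm with $O(\ell^3)$ bits of memory which, on any segment with all $\|\xi_k\|\le\ell$, returns $a_I\in\mathbb H$ satisfying $\|a_I-P_IY\|_I\le T^{-2}$.
\end{lemma}

The algorithm is a bank of $O(\ell^2)$ first-order filters, described in Appendix A. We regard $a_I$ as defined for all cells, although only a few will be computed. Set $\lambda=\ell^4/S$.

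\subsubsection*{The function $F$}
Starting from $b_{[0,1)}=a_{[0,1)}$, define
\begin{equation}\label{eq:b}
b_I=\begin{cases}b_{I^+}&\text{if }|I|\,\|a_I-b_{I^+}\|_I^2\le\lambda,\\ a_I&\text{otherwise.}\end{cases}
\end{equation}
Let $F_I$ be the projection of $b_I$ onto the ball $\{X\in\mathbb H:\|X\|_I\le(m+p)\Lambda+2\}$. Fix a $\|\cdot\|_I$-orthonormal basis of $\mathbb H$ for each cell. The vector $F(\theta)$ lists the coordinates of $F_I$ for all cells $I\ni\theta$. It has $O(\ell^2)$ entries, and $\|F(\theta)\|^2\lesssim\ell$.

\subsubsection*{The function $f$}
For a Hermitian matrix $X$, partitioned like $\Phi$ and with $X_{22}>0$, let
\[
\psi(X)=\tr(X_{11}-X_{12}X_{22}^{-1}X_{21}).
\]
Fix a smooth function $\chi$, compactly supported in $\{X_{22}>0\}$, that equals one on a neighborhood of $\{0\le X\le\Lambda\Id,\ X_{22}\ge\kappa^{-1}\Id\}$. Put $g(X)=\chi(X)(\psi(X)-\Lambda\tr X)$, extended by zero. This function depends only on $m,p,\kappa$, and it is bounded together with its first two derivatives. We have $\psi(\Phi)=\tr(N\Phi)$, and the gradient of $\psi$ at $\Phi$ is $N$. Taylor's theorem therefore gives, at every frequency and for every Hermitian $X$,
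\begin{equation}\label{eq:taylor}
\big|g(X)+\tr((\Lambda\Id-N)X)\big|\lesssim\|X-\Phi\|_F^2 .
\end{equation}
This is how the unknown matrix $N$ enters a statistic that does not use it. Define
\[
\Psi_I=\int_Ig(a_I(\theta))\,d\theta,\qquad \Delta_I=\Psi_{I_0}+\Psi_{I_1}-\Psi_I,
\]
and, with $\soft(x)=\operatorname{sgn}(x)\max\{|x|-\ell\lambda,0\}$,
\begin{equation}\label{eq:f}
f(\theta)=\Psi_{[0,1)}+\sum_{I\ni\theta,\ I\text{ not terminal}}\frac{\soft(\Delta_I)}{|I|}.
\end{equation}

Both $F$ and $f$ are constant on terminal cells. Their values at $\theta$ involve only the cells that contain $\theta$ and the siblings of those cells. They can thus be computed with $O(\ell^4)$ bits. The next lemma, proved in Appendix B, is the main technical step. Its first part holds for arbitrary bounded data, and so covers every attack.

\begin{lemma}\label{lem:key}
For each plant in $\mathcal C(n,\kappa)$ there are nonrandom functions $F^\circ$ and $f^\circ$, common to all segments, with the following properties. Define
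\[
V=\int\|F-F^\circ\|^2,\qquad \mathcal E=\int f+\int\tr((\Lambda\Id-N)Y).
\]
\begin{enumerate}
\item[(a)] On every segment with all $\|\xi_k\|\le\ell$,
\[
\int(f-f^\circ)^2\lesssim\ell(V+\ell^7\gamma),\qquad -\mathcal E\lesssim V+\ell^7\gamma .
\]
\item[(b)] On an attack-free segment, except with probability $O(T\ell e^{-\ell})$, all $\|\xi_k\|\le\ell$ and
\[
V\lesssim\ell^7\gamma,\qquad|\mathcal E|\lesssim\ell^8\gamma .
\]
\end{enumerate}
\end{lemma}

\subsection{Detector Design}
Let $q=\lceil1/(J\gamma)\rceil$. A \emph{key} consists of frequencies $\theta_{js}$ and signs $\varsigma_{js}\in\{\pm1\}$, for $1\le j\le J$ and $1\le s\le q$. The frequencies are pairwise independent and uniform on the left endpoints of the terminal cells. The signs are uniform, four-wise independent, and independent of the frequencies. Since $Jq\le2T$, a key can be stored in $O(\ell)$ bits, as a random affine function and a random cubic polynomial over a binary field of size $O(T)$.

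The \emph{fingerprint} of a window consists of a checksum $\mathsf z$ and a score $\mathsf r$:
\begin{equation}\label{eq:finger}
\mathsf z=\frac1{\sqrt{Jq}}\sum_{j,s}\varsigma_{js}F_j(\theta_{js}),\qquad
\mathsf r=\frac\Lambda T\sum_{k\in\mathcal T_i}\|\xi_k\|^2+\frac1{Jq}\sum_{j,s}f_j(\theta_{js}).
\end{equation}
The detector works as follows.
\begin{enumerate}
\item It draws $\ell$ independent keys. For each key it stores the fingerprint $(\mathsf z,\mathsf r)$ of the learning window.
\item In each later window it computes fingerprints $(\mathsf z',\mathsf r')$ with the same keys. A key \emph{objects} if
\[
\|\mathsf z'-\mathsf z\|^2>\ell^8\gamma\qquad\text{or}\qquad\mathsf r'-\mathsf r>\ell^9\gamma .
\]
\item It raises an alarm if at least $\ell/32$ keys object. It also raises one if $\|\xi_k\|>\ell$ at some time in this window or in the learning window.
\end{enumerate}

\begin{theorem}\label{th:main}
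There is a constant $c_0(m,p,\kappa)$ with the following property. Let $0<\epsilon\le1$, $0<\alpha\le1/10$ and $\ell=\lceil c_0\log(T/\alpha)\rceil$. If
\[
T\ge\ell^{10}\,\frac n\epsilon+\frac{\ell^{20}}{\epsilon^2},
\]
then the above detector is $(\epsilon,\alpha)$-secure for $\mathcal C(n,\kappa)$, and its memory satisfies
\[
M\le\ell^{26}\Big(1+\frac n{T\epsilon^2}\Big).
\]
\end{theorem}

\begin{proof}
\textit{Memory.} During a segment the detector follows $q$ frequencies for each key. This takes $O(q\ell^5)$ bits, which are reused in the next segment. The sums \eqref{eq:finger} are accumulated with $O(\ell)$ bits per entry, enough to keep the rounding errors in $\mathsf z$ and $\mathsf r$ below $\gamma$. Keys and fingerprints then take $O(\ell^4)$ bits. Since $q\le1+2n/(T\gamma^2)$, the bound on $M$ follows. All estimates below remain valid if the two thresholds are halved or doubled, so we may ignore this rounding.

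\textit{Moments over the key.} Fix $i\ge1$. Primes refer to window $i$, and bars denote averages over the segments of a window. Except with probability $O(T^2\ell e^{-\ell})\le\alpha/2$, the following all hold:
\begin{itemize}
\item the conclusion of Theorem~\ref{th:res} for windows $0$ and $i$;
\item the conclusion of Lemma~\ref{lem:key}(b) on all segments of window $0$;
\item if there is no attack, the same conclusion on all segments of window $i$.
\end{itemize}
Condition on such data. We may assume that all $\|\xi_k\|\le\ell$ in window $i$, since otherwise there is an attack and it triggers an alarm. The data are independent of the keys. For one key, put
\[
W=\frac1J\sum_j\int\|F_j'-F_j\|^2,\qquad
\widehat W=\frac1{Jq}\sum_{j,s}\|F'_j(\theta_{js})-F_j(\theta_{js})\|^2 .
\]
Pairwise independence, the bound $1/(Jq)\le\gamma$ and Lemma~\ref{lem:key} give
\begin{align}
\E\widehat W&=W, & \Var\widehat W&\lesssim\ell\gamma W,\label{eq:W}\\
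\E(\mathsf r'-\mathsf r)&=\mathcal R_i-\mathcal R_0+\bar{\mathcal E}'-\bar{\mathcal E},
&\Var(\mathsf r'-\mathsf r)&\lesssim\ell\gamma(\bar V'+\ell^7\gamma).\label{eq:r}
\end{align}
Given the frequencies, four-wise independence of the signs shows that $\|\mathsf z'-\mathsf z\|^2$ has mean $\widehat W$ and second moment at most $3\widehat W^2$. By the Paley--Zygmund inequality,
\begin{equation}\label{eq:PZ}
\PP\big(\|\mathsf z'-\mathsf z\|^2\ge\widehat W/2\ \big|\ (\theta_{js})\big)\ge1/12 .
\end{equation}

\textit{No attack.} Here $W\le2\bar V+2\bar V'\lesssim\ell^7\gamma$. By \eqref{eq:r}, $\mathsf r'-\mathsf r$ has mean $O(\ell^8\gamma)$ and standard deviation $O(\ell^4\gamma)$. By the inequalities of Markov and Chebyshev, a key objects with probability $O(1/\ell)\le1/64$.

\textit{An attack with $D_i\ge\epsilon$.} Suppose first that $\bar V'\ge\ell^9\gamma$. Then $W\ge\bar V'/2-\bar V\ge\ell^9\gamma/4$. By \eqref{eq:W}, $\widehat W\ge W/2$ with probability at least $3/4$. By \eqref{eq:PZ}, with probability at least $1/16$ we have $\|\mathsf z'-\mathsf z\|^2\ge\ell^9\gamma/16$, and the key objects.

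Suppose now that $\bar V'<\ell^9\gamma$. Theorem~\ref{th:res}, Lemma~\ref{lem:key} and \eqref{eq:r} yield
\[
\E(\mathsf r'-\mathsf r)\ge\frac{\ell^{10}\gamma}{4\kappa^3}-O(\ell^9\gamma),\qquad
\Var(\mathsf r'-\mathsf r)\lesssim\ell^{10}\gamma^2 .
\]
By Chebyshev's inequality, the key again objects with probability at least $1/16$.

Given the data, the $\ell$ keys are independent. In each case, Hoeffding's inequality bounds the probability of a wrong decision by $\exp(-2\ell/64^2)\le\alpha/2$.
\end{proof}

\begin{remark}
The lower bound on $GG^*$ was used only to obtain $\Phi_y\ge\kappa^{-1}\Id$, and in the last line of the proof of Theorem~\ref{th:res}. Suppose that only $\kappa^{-1}\Id\le\Phi_y\le\kappa\Id$ is assumed, which allows the rank-one watermarks of \cite{LYMJ}. Then Theorem~\ref{th:main} still holds, with $D_i$ replaced by the weighted power $T^{-1}\sum_j\|K1_jd\|^2$.
\end{remark}

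\subsection{Limits for High Dimension Systems}
The next theorem applies to all detectors of Section II, including nonlinear and randomized ones.

\begin{theorem}\label{th:lower}
Let $m=p=1$, $\kappa\ge5$ and $0<\epsilon\le1/400$. If an $M$-bit detector is $(\epsilon,1/10)$-secure for $\mathcal C(n,\kappa)$, then for an absolute constant $c>0$,
\[
T\ge\frac{c\,n}{\epsilon\log^{3/2}(2T)},\qquad T\ge\frac c{\epsilon^2},\qquad MT\ge\frac{c\,n}{\epsilon^2}.
\]
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

Theorems~\ref{th:main} and \ref{th:lower} match up to logarithmic factors. In particular, at every window length allowed by Theorem~\ref{th:main}, our detector uses at most $\ell^{26}+\ell^{16}/\epsilon$ bits. Further memory can shorten the required window only by logarithmic factors.

This saving depends on secrecy. Call a detector \emph{secure after disclosure} if it remains secure when the attack may also depend on $\mathsf m_T$, the state at the end of learning. Later watermark values and later randomness remain private.

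\begin{theorem}\label{th:secret}
Let $m=p=1$, $\kappa\ge5$ and $0<\epsilon\le1/400$. For every $T$, an $M$-bit detector that is $(\epsilon,1/10)$-secure after disclosure for $\mathcal C(n,\kappa)$ has $M\ge n/48-1$.
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

Thus a small detector built on a published reduced-order model cannot resist all attacks on all plants of the class, however the model is chosen.

\section{An Example}
The thresholds above are too conservative for a useful simulation. We give instead a calculation with exact spectra that shows the roles of the two parts of the fingerprint. Consider
\begin{equation}\label{eq:delay}
y_k=\tfrac12\phi_{k-n}+v_k,\qquad R=\tfrac34,
\end{equation}
for which $|G|^2=1/4$, $\Phi_y=1$ and $\psi(\Phi)=3/4$.

First let the adversary blend in an independent steady-state recording $\tilde y$:
\begin{equation}\label{eq:blend}
y'_k=(1-\eta)y_k+\sqrt{2\eta-\eta^2}\,\tilde y_k .
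\end{equation}
This partial replay has mean power $2\eta$. The squared Frobenius change in the spectrum is only $\eta^2/2$, but $\psi$ rises by $(2\eta-\eta^2)/4$. The score is designed to see this change.

Next let the adversary pass $y$ through a stable all-pass filter. Then $\psi$ does not change at all. However, the integrated squared change in the spectrum equals half the mean power of the attack. The checksum is designed to see this change.

\section{Conclusion}
Under Assumption~\ref{as}, and given one attack-free window, an i.i.d.\ Gaussian watermark can protect an unknown plant against arbitrary sensor attacks without a model ever being stored. We have determined the worst-case trade-off between order, memory, window length and attack power up to logarithmic factors, with lower bounds that use one input and one output. We have also shown that sublinear memory requires secrecy.

Several questions remain. The logarithmic factors must be reduced before the scheme is practical. The dependence on $m$ and $p$ has not been studied. Finally, our lower bounds concern i.i.d.\ Gaussian watermarks, and we do not know whether coded or feedback watermarks improve the trade-off.

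\appendices
\section{Proofs of Lemmas~\ref{lem:rat} and \ref{lem:stream}}
\begin{proof}[Proof of Lemma~\ref{lem:rat}]
(a) The Hankel matrices $(\varphi_{s+t+1})_{s,t\ge0}$ and $(\varphi_{-s-t-1})_{s,t\ge0}$ have operator norm at most one. By Kronecker's theorem, their ranks are at most $\mu$ \cite{Peller}. The sum of their squared Frobenius norms is $\sum_\tau|\tau||\varphi_\tau|^2$.

(b) Write $\varphi(\theta)=r(e^{2\pi\ii\theta})$. List the poles of $r$ inside the unit circle, together with the reflections in the circle of those outside. Counting multiplicities and the point at infinity, this gives at most $\mu$ points $z_t$ of the open disc. Put $\mathcal B(z)=\prod_t(z-z_t)/(1-\bar z_tz)$. By the maximum principle, both $|r(z)|$ and $|r(1/\bar z)|$ are at most $|\mathcal B(z)|^{-1}$ for $|z|\le1$.

Consider an interval of length $h=2^{-l}$ with midpoint $\theta_0$, and let $\zeta=e^{2\pi\ii\theta_0}$. Suppose that
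\begin{equation}\label{eq:far}
\sum_t\min\{1,\,4\pi h/|\zeta-z_t|\}<1 .
\end{equation}
If $|z|\le1$ and $|z-\zeta|\le2\pi h$, then
\[
|z-z_t|\ge|\zeta-z_t|/2,\qquad 1-|z_t|^2\le2|\zeta-z_t|,\qquad 1-|z|^2\le4\pi h .
\]
Consequently,
\[
|\mathcal B(z)|^{-2}=\prod_t\Big(1+\frac{(1-|z_t|^2)(1-|z|^2)}{|z-z_t|^2}\Big)\le e^8 .
\]
Hence $\varphi$ is analytic and bounded by $e^4$ on the complex disc $|\theta-\theta_0|\le h$. Cauchy's estimate bounds the Taylor remainder on the interval by $e^42^{1-\ell}$.

The points $\zeta$ of one level are equally spaced on the circle, so any disc of radius $2^jh$, $j\ge0$, contains $O(2^j)$ of them. Summing the left side of \eqref{eq:far} over these points therefore gives $O(\mu(l+1))$. This bounds the number of intervals on which \eqref{eq:far} fails.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stream}]
Let $I=[\theta_-,\theta_+)$. Let $L$ be a Legendre polynomial of degree less than $\ell$, rescaled to $I$ and normalized. The corresponding matrix coefficient of $P_IY$ is
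\begin{equation}\label{eq:coef}
\frac1S\sum_{s,t}c(t-s)\xi_t\xi_s^\top,\qquad
c(\tau)=\frac1{|I|}\int_IL(\theta)e^{-2\pi\ii\tau\theta}d\theta=\overline{c(-\tau)} .
\end{equation}
For $\tau\ge0$, move the path of integration to the two line segments
\[
\theta=\theta_\pm+\tfrac12|I|(\mp1-\ii)u,\qquad0\le u\le1 .
\]
For complex $u$ with $|u|\le2$ and $|\arg u|\le\pi/4$, we have $\operatorname{Im}\theta\le0$. The integrand is therefore analytic and bounded by $e^{O(\ell)}$ in this sector, uniformly in $\tau\ge0$.

Discard $0\le u\le2^{-r}$. On each interval $[2^{-j-1},2^{-j}]$, $0\le j<r$, use Gauss quadrature with $r$ nodes. The concentric disc whose diameter is twice the length of this interval lies in the sector. On the interval, the integrand is thus within $e^{O(\ell)}2^{-r}$ of a polynomial of degree less than $r$. The quadrature is exact for that polynomial and has positive weights. We obtain
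\[
\sup_{\tau\ge0}\Big|c(\tau)-\sum_{\nu=1}^{2r^2}c_\nu z_\nu^\tau\Big|\le e^{O(\ell)}2^{-r},\qquad
|z_\nu|\le1,\qquad\sum_\nu|c_\nu|\le e^{O(\ell)},
\]
where the poles $z_\nu$ do not depend on $L$.

For each pole, run the filter $\eta_t=z_\nu\eta_{t-1}+\xi_t$ from rest over the segment, and accumulate
\[
\sum_t\xi_t\eta_t^\top=\sum_{s\le t}z_\nu^{t-s}\xi_t\xi_s^\top .
\]
These matrices, their adjoints and $\sum_t\xi_t\xi_t^\top$ give approximations to all the coefficients \eqref{eq:coef}. Round every register to a multiple of $2^{-r}$ at each step. Since $|z_\nu|\le1$, each accumulator then has error $O(S^2\ell2^{-r})$ and size $O(S^2\ell^2)$. As $S\le T\le e^\ell$, the total error is $e^{O(\ell)}2^{-r}$, which is below $T^{-2}$ for some $r=O(\ell)$. Take the Hermitian part of the result. The algorithm has $O(\ell^2)$ registers of $O(\ell)$ bits.
\end{proof}

\section{Proof of Lemma~\ref{lem:key}}
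\textit{Step 1: The nominal functions.} Call a cell \emph{regular} if each of $\Phi$ and $N$ is uniformly within $T^{-2}$ of an element of $\mathbb H$ on it, in Frobenius norm. Subcells of a regular cell are regular. By Lemma~\ref{lem:rat}(b), applied to each entry, there are $O(n\ell^2)$ irregular cells.

Let $\mathcal W$ be the partition of $[0,1)$ into maximal regular cells and irregular terminal cells. Each member is the root or a child of an irregular cell, so $\mathcal W$ also has $O(n\ell^2)$ members. We will repeatedly use
\begin{equation}\label{eq:count}
\lambda\cdot n\ell^2\le\ell^6\gamma .
\end{equation}

Obtain $\tilde\Phi$ from $\Phi$ by replacing it with its polynomial approximation on each maximal regular cell. Put $a_I^\circ=P_I\tilde\Phi$, so that $a_I^\circ=\tilde\Phi$ on every regular cell. Let $F^\circ(\theta)$ list the coordinates of $a^\circ_I$ for $I\ni\theta$. Define $\Psi^\circ_I,\Delta_I^\circ,f^\circ$ by using $a_I^\circ$ in place of $a_I$. Set
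\[
\delta_I=\|a_I-a_I^\circ\|_I,\qquad V_I=|I|\,\|F_I-a^\circ_I\|_I^2,\qquad V_I^\sharp=V_I+V_{I_0}+V_{I_1}.
\]
Then $V=\sum_IV_I$. Since $\|a_I^\circ\|_I\le(m+p)\Lambda+1$, the definition of $F_I$ gives
\begin{equation}\label{eq:clip}
\min\{1,\|b_I-a_I^\circ\|_I\}\le\|F_I-a_I^\circ\|_I\le\|b_I-a_I^\circ\|_I .
\end{equation}
By \eqref{eq:b}, we always have $|I|\|a_I-b_I\|_I^2\le\lambda$. Hence
\begin{equation}\label{eq:dom}
|I|\min\{1,\delta_I^2\}\le2\lambda+2V_I .
\end{equation}

\textit{Step 2: One cell.} Let $\mathcal E_I=\Psi_I+\int_I\tr((\Lambda\Id-N)Y)$. The function $g$ is bounded, $Y\ge0$, and $0\le N\le\Lambda\Id$. For every cell, therefore,
\begin{equation}\label{eq:crude}
-O(|I|)\le\mathcal E_I\le O(|I|)+\Lambda\int_I\tr Y .
\end{equation}
For a regular cell we also have
\begin{equation}\label{eq:fine}
|\mathcal E_I|\lesssim|I|\delta_I^2+\lambda .
\end{equation}
To see this, integrate \eqref{eq:taylor} with $X=a_I(\theta)$. This bounds $|\Psi_I+\int_I\tr((\Lambda\Id-N)a_I)|$ by $O(|I|\delta_I^2+T^{-4})$. Replacing $a_I$ by $P_IY$ in the integral costs $O(T^{-2})$. The difference $Y-P_IY$ is orthogonal to the polynomial approximation of $\Lambda\Id-N$. Replacing $P_IY$ by $Y$ therefore costs at most $T^{-2}|I|\|Y\|_I\le4S\ell^2T^{-2}\le\lambda$.

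\textit{Step 3: Increments.} Let $I$ be regular and not terminal. Then $\Delta_I^\circ=0$ and $\Delta_I=\mathcal E_{I_0}+\mathcal E_{I_1}-\mathcal E_I$. If $\delta_I,\delta_{I_0},\delta_{I_1}\le1$, then \eqref{eq:fine} and \eqref{eq:dom} give $|\Delta_I|\lesssim\lambda+V_I^\sharp$. If one of them exceeds one, the same bound follows from $|\Delta_I|\lesssim|I|$ and \eqref{eq:dom}. The threshold $\ell\lambda$ removes the term of order $\lambda$, so
\begin{equation}\label{eq:reg}
|\soft(\Delta_I)|\lesssim\min\{|I|,V_I^\sharp\}\qquad\text{for regular }I .
\end{equation}

For any cell, $|\Psi_I-\Psi_I^\circ|\lesssim|I|\min\{1,\delta_I\}$, because $g$ is bounded and Lipschitz. By \eqref{eq:dom},
\[
|I|^{-1}\big(\soft(\Delta_I)-\soft(\Delta_I^\circ)\big)^2\lesssim\lambda+V_I^\sharp ,
\]
and likewise $(\Psi_{[0,1)}-\Psi^\circ_{[0,1)})^2\lesssim\lambda+V$. Apply the Cauchy--Schwarz inequality to the at most $\ell$ terms of $f-f^\circ$ and integrate. Use \eqref{eq:reg} on regular cells, and the last display with \eqref{eq:count} on the others. This gives $\int(f-f^\circ)^2\lesssim\ell(V+\ell^6\gamma)$, which proves the first claim of (a).

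\textit{Step 4: The integral of $f$.} The increments of the irregular nonterminal cells telescope:
\[
\Psi_{[0,1)}+\sum_{I\text{ irregular, not terminal}}\Delta_I=\sum_{I\in\mathcal W}\Psi_I .
\]
Thresholding changes each of them by at most $\ell\lambda$. Together with \eqref{eq:count} and \eqref{eq:reg}, this shows that
\begin{equation}\label{eq:tele}
\mathcal E=\sum_{I\in\mathcal W}\mathcal E_I+O(V+\ell^7\gamma).
\end{equation}
Let $I\in\mathcal W$. If $I$ is regular and $\delta_I\le1$, then $|\mathcal E_I|\lesssim\lambda+V_I$ by \eqref{eq:fine} and \eqref{eq:dom}. Otherwise, either $\delta_I>1$, or $I$ is terminal and $|I|\le1/T\le\lambda$. In both cases $|I|\lesssim\lambda+V_I$, and we use \eqref{eq:crude}. Thus $-\mathcal E_I\lesssim\lambda+V_I$ for all $I\in\mathcal W$. Summing proves the second claim of (a). The upper half of \eqref{eq:crude} shows in the same way that
\begin{equation}\label{eq:upper}
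|\mathcal E|\lesssim\ell V+\ell^7\gamma\qquad\text{if }\int_I\tr Y\lesssim\ell|I|\text{ for all cells}.
\end{equation}

\textit{Step 5: Attack-free data.} The data are now centered Gaussian with covariance at most $\Lambda\Id$, so $\E Y\le2\Lambda\Id$. There are $O(T)$ samples and cells. By (G2), except with probability $O(Te^{-\ell})$, all $\|\xi_k\|\le\ell$ and the condition in \eqref{eq:upper} holds.

Let $X$ be a Hermitian-valued function with $\int\|X\|_F^2=1$. Then $\int\tr(XY)$ is a quadratic form in the data. Its matrix is block Toeplitz and has Frobenius norm at most $\sqrt{2/S}$. Apply (G1) to the $O(\ell)$ basis functions of each cell. Except with probability $O(T\ell e^{-\ell})$, we get $|I|\|P_I(Y-\E Y)\|_I^2\lesssim\ell^3/S$ for all cells. Hence
\begin{equation}\label{eq:noise}
|I|\,\|a_I-P_I\E Y\|_I^2\le\lambda/16\qquad\text{for all cells}.
\end{equation}

Next we bound the bias. By \eqref{eq:stat}, $\E Y=\E\bar Y-\E Y_h$, where $\bar Y$ and $Y_h$ are the periodograms of $(\phi,\bar y)$ and $(0,h)$. If the segment has length $S'$, the Fourier coefficients of $\E\bar Y$ are those of $\Phi$ multiplied by $\max\{S'-|\tau|,0\}/S$. This factor differs from one by at most $\min\{1,(|\tau|+1)/S\}$. Lemma~\ref{lem:rat}(a) then gives $\int\|\E\bar Y-\Phi\|_F^2\lesssim n/S$. Also, $0\le\E Y_h\le2\Lambda\Id$ and $\int\tr\E Y_h\le n\Lambda/S$. Therefore
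\begin{equation}\label{eq:bias}
\int\|\E Y-\tilde\Phi\|_F^2\lesssim\gamma .
\end{equation}

Let $\nu_I=|I|\delta_I^2$ if this number exceeds $\lambda/4$, and $\nu_I=0$ otherwise. In the first case, \eqref{eq:noise} implies $\delta_I\le2\|\E Y-\tilde\Phi\|_I$. Applying \eqref{eq:bias} on each level, we get $\sum_I\nu_I\lesssim\ell\gamma$.

\textit{Step 6: The bound on $V$.} Put $r_I=|I|\|b_I-a_I^\circ\|_I^2$. By \eqref{eq:clip}, $V_I\le r_I$. Every cell satisfies
\begin{equation}\label{eq:top}
r_I\le2\lambda+2|I|\delta_I^2\le3\lambda+2\nu_I .
\end{equation}
Suppose that $I^+$ is regular, so that $a_I^\circ=a_{I^+}^\circ$. Let $r_I^-=|I|\|b_{I^+}-a_I^\circ\|_I^2$. We claim that
\begin{equation}\label{eq:mono}
r_I\le r_I^-+\nu_I .
\end{equation}
In the first case of \eqref{eq:b}, $r_I=r_I^-$. In the second case, $r_I=|I|\delta_I^2$. Then either $r_I=\nu_I$, or $r_I\le\lambda/4$ and the triangle inequality gives $\sqrt{r_I^-}\ge\sqrt\lambda-\sqrt{r_I}\ge\sqrt{r_I}$. This proves \eqref{eq:mono}.

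The numbers $r^-$ of the two children of a regular cell $I$ add up to $r_I$. Proceed level by level, using \eqref{eq:mono} for children of regular cells and \eqref{eq:top} for the $O(n\ell^2)$ other cells. The sum of $r_I$ over any one level is then at most
\[
O(\lambda n\ell^2)+2\sum_I\nu_I\lesssim\ell^6\gamma .
\]
Thus $V\lesssim\ell^7\gamma$, and \eqref{eq:upper} completes the proof of (b).\qed

\section{Proof of Theorem~\ref{th:lower}}
In the last two appendices, $z$ is the unit delay and $\phi_k=0$ for $k<0$. Let $\beta(z)=\sum_{\tau\ge1}\beta_\tau z^\tau$ be a real rational function of degree at most $n-1$, with $|\beta|\le1/2$ on the closed unit disc. Write $\|\beta\|^2=\sum_\tau\beta_\tau^2$. Define the plant $\mathsf P(\beta)$ by
\[
y=(1+\beta)s,\qquad s_k=\phi_{k-1}+\omega_{k-1},
\]
where $(\omega_k)_{k\in\mathbb Z}$ is standard white Gaussian noise. Its state consists of $s_k$ and the state of the filter $\beta$. It has $|G|^2\ge1/4$ and $\Phi_y\le9/2$, so it belongs to $\mathcal C(n,5)$.

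Restricted to $k\ge0$, the output is $y=(\Id+\mathsf B)s+o$. Here $\mathsf B=(\beta_{k-t})_{k,t\ge0}$ is strictly lower triangular and $\|\mathsf B\|\le1/2$. The free response $o$ of the filter is determined by $x_0$. It is centered Gaussian and independent of $(\phi_k,s_k)_{k\ge0}$. In particular, the adversary can recover $s$ causally.

\textit{Step 1: Dynamics that appear too late.} We claim that
\begin{equation}\label{eq:late}
T\sum_{\tau<T}\beta_\tau^2\le10^{-3}\quad\Longrightarrow\quad\epsilon>\|\beta\|^2/10 .
\end{equation}
Attack $\mathsf P(\beta)$ with $d_k=-2(\mathsf Bs)_k$ for $k\ge T$. Let $\mathsf B_T$ keep the first $T$ rows of $\mathsf B$ and be zero elsewhere. Then
\[
y'=(\Id-\mathsf B)(s+\mathsf Es)+o,\qquad \mathsf E=2(\Id-\mathsf B)^{-1}\mathsf B_T,\qquad\|\mathsf E\|_F^2\le16\|\mathsf B_T\|_F^2\le0.016 .
\]
With $\mathsf E$ replaced by zero, $(\phi,y')$ would have the attack-free law of $\mathsf P(-\beta)$, since $o$ and $-o$ have the same law.

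On any finite horizon, the change from $s$ to $s+\mathsf Es$ is a linear map $\Id+\mathsf E'$ of the standard Gaussian vector $(\phi,\omega)$ that fixes $\phi$. The matrix $\mathsf E'$ is nilpotent, and $\|\mathsf E'\|_F^2\le2\|\mathsf E\|_F^2$. The Kullback--Leibler (KL) divergence of the new law from the old is therefore $\|\mathsf E'\|_F^2/2\le0.016$. By Pinsker's inequality, the total variation distance is below $0.1$. Hence the attack causes an alarm with probability at most $0.2$ in each window.

On the other hand, $\E D_i\to8\|\beta\|^2$ as $i\to\infty$. By (G3), for large $i$ we have $D_i\ge\|\beta\|^2/10$ with probability above $3/4$. Security now forces \eqref{eq:late}.

If $T<n$, the choice $\beta=z^{n-1}/2$ in \eqref{eq:late} gives $\epsilon>1/40$, a contradiction. So $T\ge n$.

\textit{Step 2: The second and third bounds.} Use the plant \eqref{eq:delay} and the attack \eqref{eq:blend}, with $\eta=25\epsilon$ and $\tilde y$ standard white Gaussian noise. By (G3), $D_1\ge\epsilon$ with probability above $3/4$. The probabilities of an alarm in window $1$ with and without the attack thus differ by more than $1/2$. By Pinsker's inequality, the KL divergence between the two laws of the decision is at least $1/2$, in either direction.

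The pairs $(\phi_{k-n},y'_k)$, $k\in\mathcal T_1$, are i.i.d.\ with standard Gaussian marginals. Their correlation is $1/2$ without the attack and $\rho_0=(1-\eta)/2$ with it. Following \cite{HLPS}, write
\[
(\phi_{k-n},y'_k)=\sqrt{\rho_0}\,(Z_k,Z_k)+\sqrt{1-\rho_0}\,(X_k,X'_k),
\]
where the $Z_k$ are independent standard Gaussians, independent of the pairs $(X_k,X'_k)$. These pairs have correlation $\rho=\eta/(1+\eta)$ without the attack and $0$ with it.

Condition on $Z$, on all other data, and on the detector's randomness. These variables are independent of the pairs and have the same law in both cases. The divergence of the correlated pairs from the independent ones is $-\frac T2\log(1-\rho^2)\le T\eta^2$. Hence $T\eta^2\ge1/2$, which is the second bound.

For the third bound we use the following result \cite[Eq.~(10), from Theorems 4 and 5 of the arXiv version]{HLPS}.

\smallskip
\emph{Let two parties hold the two coordinates of finitely many i.i.d.\ standard Gaussian pairs with correlation $\rho$. Let $\Pi$ be the transcript of any interactive protocol between them, and $P^\rho_\Pi$ its law. Then $D_{\rm KL}(P_\Pi^\rho\|P^0_\Pi)$ is at most $\rho^2$ times the mutual information between $\Pi$ and the inputs.}
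\smallskip

In particular, this divergence is at most $\rho^2$ times the number of bits exchanged. Split the times $T-n,\dots,2T-1$ into consecutive blocks of length $n$, the last possibly shorter. There are at most $3T/n$ blocks. Give the odd blocks to one party and the even blocks to the other. Times $k-n$ and $k$ lie in adjacent blocks, so each party holds exactly one coordinate of each pair. The pairs are exchangeable, so it does not matter which.

The parties simulate the detector by announcing its state after each block. This takes at most $3MT/n$ bits and determines the decision. Averaging over the conditioning and using convexity of the divergence, we get $3\eta^2MT/n\ge1/2$. This is the third bound.

\textit{Step 3: The first bound.} Put $\nu=\lceil\log(10^3T)\rceil$. If $n<2(\nu+1)$, the first bound follows from the second. Otherwise let $\mu=n-\nu-1\ge n/2$. Define $a\in(0,1)$ by $1-a=\mu/(\nu T)$, and set
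\[
b(z)=\frac{z-a}{1-az},\qquad u(z)=\frac{1-a}{1-az},\qquad\beta(z)=\frac z2\,b(z)^\mu u(z)^\nu .
\]
Then $\beta$ has degree at most $n-1$, and $|\beta|\le1/2$ on the disc. On the circle $|z|^2=1-1/T$,
\[
1-|b|^2=\frac{(1+a)|u|^2}{(1-a)T}\ge\frac\nu\mu|u|^2,\qquad\text{so}\qquad
|\beta|^2\le\tfrac14\big(|u|^2e^{-|u|^2}\big)^\nu\le\tfrac14e^{-\nu}.
\]
Parseval's identity on this circle, with $(1-1/T)^{T-1}\ge1/e$, gives $\sum_{\tau<T}\beta_\tau^2\le e^{-\nu}$. So \eqref{eq:late} applies.

On the unit circle, $|b|=1$ and $|u(e^{2\pi\ii\theta})|^{-2}\le1+(2\pi\theta)^2/(1-a)^2$. Hence $|u|^{2\nu}\ge1/e$ for $|\theta|\le(1-a)/(2\pi\sqrt\nu)$, and
\[
10\epsilon>\|\beta\|^2\ge\frac{1-a}{4e\pi\sqrt\nu}\ge\frac n{8e\pi\nu^{3/2}T}.
\]
This is the first bound.\qed

\section{Proof of Theorem~\ref{th:secret}}
We may assume $n\ge2$. Let $\mu=\lfloor n/2\rfloor$, $\zeta=e^{2\pi\ii/\mu}$ and $L(z)=(\mu^{-1}\sum_{t=0}^{\mu-1}z^t)^2$. For signs $\varsigma_j=\varsigma_{-j}$ indexed modulo $\mu$, put
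\[
\beta(z)=\frac z2\sum_{j=0}^{\mu-1}\varsigma_jL(z\zeta^{-j}).
\]
This is a real polynomial of degree at most $2\mu-1\le n-1$. On the unit circle, $\sum_j|L(z\zeta^{-j})|=1$, so $|\beta|\le1/2$. Moreover, $\beta(\zeta^j)=\varsigma_j\zeta^j/2$.

There are $t\ge\mu/2$ free signs. By greedy packing and Hoeffding's inequality, there are at least $e^{t/8}$ choices of them, any two of which differ in at least $t/4$ places. Let $\Theta$ be the resulting set of polynomials. Their degrees are below $2\mu$, so the discrete Parseval identity gives, for distinct members,
\[
\|\beta-\beta'\|^2\ge\frac1{2\mu}\sum_j|\beta(\zeta^j)-\beta'(\zeta^j)|^2\ge\frac1{16}.
\]

Draw $\beta$ uniformly from $\Theta$ and run the detector on $\mathsf P(\beta)$, realized with the state $x_k=(s_k,\dots,s_{k-n+1})$. After seeing $\mathsf m_T$, the adversary draws a fresh pair $(\beta',x'_T)$ from the conditional law of $(\beta,x_T)$ given $\mathsf m_T$. From time $T$ on, it reports the output of $\mathsf P(\beta')$, started from $x'_T$ and driven by the true $s_{T+1},s_{T+2},\dots$.

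The triples $(\mathsf m_T,\beta',x'_T)$ and $(\mathsf m_T,\beta,x_T)$ have the same law, and both are independent of $(\phi_k,\omega_k)_{k\ge T}$. On average over $\beta$, the detector therefore behaves exactly as without an attack. It alarms with probability at most $1/10$ in each window. Security then implies $\PP(D_i\ge\epsilon)\le1/5$.

For $k\ge T+n$ we have $d_k=((\beta'-\beta)s)_k$, which involves only $s_t$ with $t>T$. Given any two distinct values of $\beta$ and $\beta'$, this sequence is centered Gaussian with variance at least $1/8$. By (G3), in a late window,
\[
\PP(D_i\ge1/400)\ge\tfrac34\,\PP(\beta'\ne\beta).
\]
It follows that $\PP(\beta'=\beta)\ge1/2$. On the other hand,
\[
\PP(\beta'=\beta)\le\sum_{\mathsf m}\max_{b\in\Theta}\PP(\mathsf m_T=\mathsf m,\ \beta=b)\le\frac{2^M}{|\Theta|}.
\]
Hence $M\ge\log_2|\Theta|-1\ge\mu/16-1\ge n/48-1$.\qed

\end{document}
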